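\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\smallskip\noindent\textit{Step #1)}}

\title{Error estimates and the sharp stability threshold of the Dirichlet-Neumann learning algorithm at finite penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet-Neumann learning algorithm of Sun, Xu and Yi solves elliptic interface problems without a mesh, imposing boundary values through two penalty coefficients $\beta_D$ and $\beta_N$. Their analysis bounds the penalty error of one step, assumes $H^2$ iterates, and takes $\beta_D=\infty$ in the Neumann step. We estimate the error of the whole iteration with both penalties finite, on Lipschitz partitions that may have cross-points. Convergence needs no regularity beyond $H^1$. For smooth subdomains and high contrast, the accumulated $H^1$ error is $O(\beta_D^{-1}+\beta_N^{-1})$, uniformly in the iteration number and the contrast. The iteration converges exactly when its relaxation parameter is below $2/(1+\kappa)$ for a spectral quantity $\kappa$. We determine $\kappa$ up to geometric constants for boundary junctions and cross-points in every dimension $d\ge2$, and find its exact asymptotics for polygons. In these geometries $\kappa$ grows like $\log^2\beta_D$, so increasing $\beta_D$ alone always ends in divergence.
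\end{abstract}

\section{Introduction}

Diffusion through a composite medium leads to an elliptic equation whose coefficient jumps, often by several orders of magnitude, across an interface. The Dirichlet-Neumann algorithm treats the two materials in turn and exchanges traces and fluxes between them \cite{QV,TW}. Since it is formulated without reference to a grid, its subproblems can be handed to neural networks \cite{LXX,SXY2}. Sun, Xu and Yi \cite{SXY} do this with the deep Ritz method \cite{EY}. They transmit the flux in variational form, and they replace the essential boundary conditions of the two subproblems by penalties with weights $\beta_D$ and $\beta_N$.

Their main results \cite[Theorems 3.1 and 3.2]{SXY} compare one penalized step with one exact step from the same interface data. For diffusion coefficients $c_1,c_2\ge1$ they read
\begin{equation}\label{old}
\|\hat u_1^{[k]}-u_1^{[k]}\|_{H^1(\Omega_1)}\le C(\Omega_1,u_1^{[k]})\frac{c_1^{3/2}}{\beta_D},\qquad
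\|\hat u_2^{[k]}-u_2^{[k]}\|_{H^1(\Omega_2)}\le C(\Omega_2,u_2^{[k]})\frac{c_2^{3/2}}{\beta_N}.
\end{equation}
The iterates are assumed to lie in $H^2$, the proofs use normal derivatives in $H^{1/2}$, and the second bound is derived in the limit $\beta_D\to\infty$. These bounds do not say how errors propagate from one step to the next. They also do not apply to general zigzag or checkerboard problems, which the algorithm is meant to solve.

We analyze the same algorithm without these restrictions. Theorem~\ref{thm:error} bounds the distance of every iterate both to the true solution and to the exact iterate, at finite $\beta_D$ and $\beta_N$. Its one-step case gives \eqref{old} with $c_i$ in place of $c_i^{3/2}$. The condition on the relaxation parameter, $\rho(1+\kappa)<2$, is necessary as well as sufficient. Theorem~\ref{thm:kappa} shows that
\[
\kappa\asymp\frac{c_1}{c_2}\log^2\Big(e+\ell\,\frac{\beta_D}{c_1}\Big)+\frac{c_1}{\beta_N}\log\Big(e+\frac{\beta_D}{c_1}\Big),
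\]
where $\ell=\min\{1,c_2/\beta_N\}$ for two polyhedral subdomains whose interface reaches the outer boundary, and $\ell=1$ in the presence of an interior cross-point. Theorem~\ref{thm:plane} supplies the leading constant in the plane. Thus the regime $\beta_D\to\infty$ behind \eqref{old} is unstable in these geometries. By contrast, for boundary junctions the choice $\beta_N=\beta_D$ is stable uniformly in the penalty and the contrast. As in \cite{SXY}, the analysis is at the continuous level: errors from network approximation, sampling and training are not considered.

Section~\ref{sec:prelim} fixes the setting and discusses earlier work. Section~\ref{sec:method} proves the theorems, Section~\ref{sec:examples} applies them to three model geometries, and Section~\ref{sec:conclusion} concludes. Three technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

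\subsection{Elliptic Interface Problem and Penalized Iteration}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $P_1,\dots,P_n$ be disjoint Lipschitz domains, called cells, whose closures have union $\overline\Omega$, and put $P_0=\R^d\setminus\overline\Omega$. The cells are divided into two nonempty groups with unions $\Omega_1$ and $\Omega_2$. We write
\[
\Gamma=\partial\Omega_1\cap\partial\Omega_2,\qquad D_i=\partial\Omega_i\cap\partial\Omega,\qquad S=\Gamma\cup\partial\Omega,\qquad S_t=\{x\in\Omega:\dist(x,S)<t\}.
\]
The \emph{junction set} $\Sigma$ consists of the points that lie in at least three of $\overline P_0,\dots,\overline P_n$. We assume the following.
\begin{itemize}
\item[(G1)] The closures of two cells of the same group meet only in $\Sigma$.
\item[(G2)] For $0<t\le r$, a $t$-separated subset of $\Sigma$ has at most $C(r/t)^{d-2}$ points in any ball of radius $r$.
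\item[(G3)] For each cell $Q\subset\Omega_2$, the set $D_Q=\partial Q\cap\partial\Omega$ has positive surface measure.
\end{itemize}
Condition (G2) holds for polyhedral partitions, and it implies that $\Sigma$ has zero surface measure. Condition (G3) is discussed in Remark~\ref{rem:floating}.

The partition is \emph{anchored} if $D_Q\cap B(y,t)$ has surface measure at least $C^{-1}t^{d-1}$ for all cells $Q\subset\Omega_2$, all $y\in\Sigma\cap\partial Q$ and $0<t\le2$. It has an \emph{edge} at $y\in\Sigma$ if there are Cartesian coordinates $(x',x'')\in\R^2\times\R^{d-2}$ centered at $y$, and $r_0\in(0,1]$, such that each $P_j$, $0\le j\le n$, meets the cylinder $\{|x'|<r_0,\,|x''|<r_0\}$ either not at all or in one wedge with axis $x'=0$. The edge is \emph{interior} if $y\in\Omega$. In the plane, an interior edge is a polygonal cross-point.

Let $c=c_i$ in $\Omega_i$, $f\in L^2(\Omega)$ and $q\in L^2(\Gamma)$. We denote the $L^2$ product and norm on a set $G$ by $(\cdot,\cdot)_G$ and $\|\cdot\|_G$, and set $b_i(u,v)=\int_{\Omega_i}(c_i\nabla u\cdot\nabla v+uv)\,dx$. Pairs in $X=H^1(\Omega_1)\times H^1(\Omega_2)$ are viewed as functions on $\Omega$, with gradients taken cell by cell. For $U=(U_1,U_2)$ and $V=(w,v)$ in $X$ define
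\[
\Lambda_U(V)=b_1(U_1,w)+b_2(U_2,v)-(f,V)_\Omega+(q,v)_\Gamma,\qquad \|V\|_b^2=b_1(w,w)+b_2(v,v).
\]
The interface problem asks for $u\in H_0^1(\Omega)$ with $\Lambda_u=0$ on $H_0^1(\Omega)$. Given $\rho\in(0,1]$, the classical Dirichlet-Neumann iterates $u^{[k]}\in X$, whenever they exist, satisfy
\begin{equation}\label{exact}
\begin{gathered}
\Lambda_{u^{[k]}}=0\ \text{on }H_0^1(\Omega),\qquad u_i^{[k]}=0\ \text{on }D_i,\\
u_1^{[k]}=g^{[k]}\quad\text{and}\quad g^{[k+1]}=(1-\rho)g^{[k]}+\rho u_2^{[k]}\quad\text{on }\Gamma.
\end{gathered}
\end{equation}
The constant sequence $u^{[k]}=u$ is one solution of \eqref{exact}.

In integrals over $\partial\Omega_1$, functions on $\Gamma$ (including traces from $\Omega_2$) are extended by zero to $D_1$. Put
\[
a_1=b_1+\beta_D(\cdot,\cdot)_{\partial\Omega_1},\qquad a_2=b_2+\beta_N(\cdot,\cdot)_{D_2},
\]
with norms $\|\cdot\|_{a_i}$. Starting from $\hat g^{[0]}\in L^2(\Gamma)$, the penalized iteration is
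\begin{align}
b_1(\hat u_1^{[k]},w)+\beta_D(\hat u_1^{[k]}-\hat g^{[k]},w)_{\partial\Omega_1}&=(f,w)_{\Omega_1}&&\forall w\in H^1(\Omega_1),\label{penD}\\
a_2(\hat u_2^{[k]},v)+\beta_D(\hat g^{[k]}-\hat u_1^{[k]},v)_\Gamma&=(f,v)_{\Omega_2}-(q,v)_\Gamma&&\forall v\in H^1(\Omega_2),\label{penN}\\
\hat g^{[k+1]}&=(1-\rho)\hat g^{[k]}+\rho\hat u_2^{[k]}&&\text{on }\Gamma.\label{penU}
\end{align}
Equation \eqref{penD} is the optimality condition of the Dirichlet loss of \cite{SXY}. The Neumann loss used there is a functional on $H^1(\Omega)$,
\[
\mathcal L_2(v)=\tfrac12b_2(v,v)+b_1(\hat u_1^{[k]},v)-(f,v)_\Omega+(q,v)_\Gamma+\tfrac{\beta_N}2\|v\|_{\partial\Omega}^2 .
\]
The next lemma, proved in Appendix~\ref{app:loss}, shows that it leads to \eqref{penN} whether or not its infimum is attained.

\begin{lemma}\label{lem:loss}
The restrictions to $\Omega_2$ of any minimizing sequence of $\mathcal L_2$ converge in $H^1(\Omega_2)$ to the solution of \eqref{penN}.
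\end{lemma}

Throughout, $1\le c_1\le c_2$ and $\beta_D,\beta_N\ge c_1$. The penalties define three lengths in $(0,1]$,
\[
h_D=\frac{c_1}{\beta_D},\qquad h_N=\min\Big\{1,\frac{c_2}{\beta_N}\Big\},\qquad h=\frac{c_1}{\min\{\beta_D,\beta_N\}}.
\]
We put $L=\log(e+1/h_D)$ if $\Sigma\ne\emptyset$ and $L=1$ otherwise. Unless stated otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the partition. By Friedrichs' inequality and (G3),
\begin{equation}\label{coercive}
c_1\|w\|_{H^1(\Omega_1)}^2\lesssim\|w\|_{a_1}^2,\qquad \min\{c_2,\beta_N\}\|v\|_{H^1(\Omega_2)}^2\lesssim\|v\|_{a_2}^2 .
\end{equation}

\subsection{Related Work}

Penalizing interface and boundary conditions goes back to Babu\v ska \cite{Ba70,Ba73}. On a single domain, M\"uller and Zeinhofer \cite{MZ} prove the rate $\beta^{-1}$ for the deep Ritz method under $H^2$ regularity and show that it cannot be improved. Makridakis, Pim and Pryer \cite{MPP} remove the bias by adding a multiplier. We claim no novelty for penalty rates on one domain; our subject is the coupled iteration. Landajuela \cite{La} studies a Robin-Neumann coupling of a network with a finite element solver. His rates assume a common eigenbasis of the two Steklov-Poincar\'e operators, and his bound for inexact solves assumes that the iteration operator is a contraction.

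The reduction to a self-adjoint interface operator is classical \cite{QV}. Chaudet-Dumas and Gander \cite{CG1,CG2} showed that the unpenalized iteration can leave $H^1$ at a cross-point, and proposed a modified method. Closest to our bounds on $\kappa$ are those of Na and Xu \cite{NX} and of Liang, Ma, Wu and Xu \cite{LMWX}. For planar finite element Dirichlet-Neumann preconditioners they bound the condition number by $1+C(c_1/c_2)(1+\log m)^2$, where $m$ is the ratio of subdomain size to mesh size. The sharpness of squared logarithms for other substructuring methods is due to Brenner and Sung \cite{BS}.

We borrow two ideas from this finite element literature: face cut-off functions \cite{TW} and logarithmic test functions. Here there is no mesh and no inverse inequality. The penalty length $h_D$ takes the place of the mesh size, and Hardy inequalities take the place of discrete Sobolev inequalities. One of them is proved by the maximal function argument of Haj\l asz \cite{Ha}. The dependence on $h_N/h_D$ at boundary junctions comes from the use of two penalties.

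\section{Method}\label{sec:method}

We first bound the error in terms of one spectral quantity, and then determine that quantity. For $g\in L^2(\Gamma)$ define $Rg\in H^1(\Omega_1)$ by $a_1(Rg,w)=\beta_D(g,w)_\Gamma$ for all $w$, and put
\[
s(g,g')=\beta_D(g-Rg,g')_\Gamma=\beta_D(g,g')_\Gamma-a_1(Rg,Rg').
\]
This form is symmetric, and
\begin{equation}\label{smin}
|g|_s^2:=s(g,g)=\min_{w\in H^1(\Omega_1)}\big\{b_1(w,w)+\beta_D\|w-g\|_{\partial\Omega_1}^2\big\},
\end{equation}
with minimizer $w=Rg$. By the trace inequality, $|\cdot|_s$ is equivalent to $\|\cdot\|_\Gamma$ for fixed parameters. Define
\begin{equation}\label{kappa}
\kappa=\sup_{0\ne v\in H^1(\Omega_2)}\frac{|v|_s^2}{\|v\|_{a_2}^2},\qquad \theta=\max\{1-\rho,\ \rho(1+\kappa)-1\}.
\end{equation}

\subsection{Error Estimates}

Two lemmas replace the $H^2$ hypothesis. They are proved in Appendices~\ref{app:hardy} and~\ref{app:layer}.

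\begin{lemma}\label{lem:hardy}
Let $Z\subset\overline\Omega$ be a compact, possibly empty, set with the counting property in (G2). Put $\delta=\min\{1,\dist(\cdot,Z)\}$ and $W_t(V)=\int_{\R^d}|V|^2(\delta+t)^{-2}dx$, and let $0<t\le t'\le1$.
\begin{itemize}
\item[(a)] Let $P$ be a cell and $\partial P=F\cup F'$, with $F,F'$ closed and $F\cap F'\subset Z$. For each $V\in H^1(P)$ there is $w\in H^1(P)$ with
\[
\|w\|_{H^1(P)}^2+t^{-1}\|w-1_FV\|_{\partial P}^2\lesssim\int_P\Big(|\nabla V|^2+\frac{|V|^2}{(\delta+t)^2}\Big)dx .
\]
\item[(b)] We have $\int_\Omega(\delta+t)^{-2}dx\lesssim\log(e+1/t)$ and, for $V\in H^1(\R^d)$,
\[
W_t(V)\lesssim\log^2(e+t'/t)\big(\|\nabla V\|_{\R^d}^2+W_{t'}(V)\big).
\]
\item[(c)] If the partition is anchored and $Z=\Sigma\cap\partial Q$ for a cell $Q\subset\Omega_2$, then $W_t(V)\lesssim\|V\|_{H^1(\R^d)}^2+t^{-1}\|V\|_{D_Q}^2$.
\end{itemize}
\end{lemma}

For $V=(w,v)\in X$, let $[V]$ equal $w-v$ on $\Gamma$, $w$ on $D_1$ and $v$ on $D_2$.

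\begin{lemma}\label{lem:layer}
For $V\in X$ and $0<t\le1$ there is $Y\in X$, vanishing outside $S_t$, such that $V-Y\in H_0^1(\Omega)$ and
\[
\|\nabla Y\|_\Omega+t^{-1}\|Y\|_\Omega+t^{-1/2}\|Y_2\|_\Gamma\lesssim\|\nabla V\|_\Omega+t^{-1/2}\|[V]\|_S .
\]
\end{lemma}

Let $v\in H^1(\Omega_2)$, and for each cell $Q\subset\Omega_2$ let $V_Q\in H^1(\Omega)$ be any extension of $v|_Q$. Apply Lemma~\ref{lem:hardy}(a) to each cell $P\subset\Omega_1$, with $F=\partial P\cap\partial Q$, $F'=\overline{\partial P\setminus F}$ and $Z=\Sigma\cap\partial Q$, and write $\delta_Q$ for the corresponding $\delta$. Inserting the sum of the resulting functions in \eqref{smin} gives
\begin{equation}\label{face}
|v|_s^2\lesssim c_1\sum_Q\int_\Omega\Big(|\nabla V_Q|^2+\frac{|V_Q|^2}{(\delta_Q+h_D)^2}\Big)dx .
\end{equation}
By Poincar\'e's inequality we may take for $V_Q$ the mean of $v|_Q$ plus a function of $H^1(\R^d)$ norm $\lesssim\|\nabla v\|_Q$. Lemma~\ref{lem:hardy}(b) with $t'=1$ then yields
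\begin{equation}\label{face2}
|v|_s^2\lesssim c_1\big(L^2\|\nabla v\|_{\Omega_2}^2+L\|v\|_{\Omega_2}^2\big).
\end{equation}
(If $\Sigma=\emptyset$, the weights in \eqref{face} are bounded, so this holds with $L=1$.)

The penalty error of $U\in X$ will be measured by
\[
\eta(U)=c_1^{-1/2}\big(\|c\nabla U\|_{S_h}+h\|f-U\|_\Omega+h^{1/2}\|q\|_\Gamma\big),
\]
which tends to zero as $h\to0$ for every $U$. We say that $u^{[j]}$ has $L^2$ fluxes if there are $\lambda_i\in L^2(\partial\Omega_i)$ with $b_i(u_i^{[j]},\cdot)-(f,\cdot)_{\Omega_i}=(\lambda_i,\cdot)_{\partial\Omega_i}$ on $H^1(\Omega_i)$. In that case put
\begin{align*}
\Phi_1^{[j]}&=\min_{\phi\in H^1(\Omega_1)}\big(\|\phi\|_{H^1}^2+h_D^{-1}\|\phi-\lambda_1\|_{\partial\Omega_1}^2\big)^{1/2},\\
\Phi_2^{[j]}&=\min_{\phi\in H^1(\Omega_2)}\big(\|\phi\|_{H^1}^2+h_N^{-1}\|\phi-\lambda_2\|_{D_2}^2\big)^{1/2}.
\end{align*}
If $\lambda_i$ is the trace of $\phi_i\in H^1(\Omega_i)$, then $\Phi_i^{[j]}\le\|\phi_i\|_{H^1}$ for all penalties.

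\begin{theorem}\label{thm:error}
\begin{itemize}
\item[(a)] The iteration \eqref{penD}--\eqref{penU} converges for every initial guess if and only if $\rho(1+\kappa)<2$, that is, $\theta<1$. If $\rho(1+\kappa)>2$, then $\|\hat u_2^{[k]}\|_{H^1}$ grows geometrically for every $\hat g^{[0]}$ outside a closed affine hyperplane of $L^2(\Gamma)$.
\end{itemize}
Assume from now on that $\theta<1$, and put $A=(1+\kappa)^{3/2}\rho/(1-\theta)$. Then for all $k\ge0$:
\begin{itemize}
\item[(b)] The distance to the solution of the interface problem satisfies
\[
\|\hat u^{[k]}-u\|_b\le C\eta(u)+\sqrt{1+\kappa}\;\theta^k\big(|\hat g^{[0]}-u|_s+C\eta(u)\big).
\]
\item[(c)] If the $u^{[j]}$ satisfy \eqref{exact} with $g^{[0]}=\hat g^{[0]}$, then $\|\hat u^{[k]}-u^{[k]}\|_b\lesssim A\max_{j\le k}\eta(u^{[j]})$.
\item[(d)] If in addition the $u^{[j]}$ have $L^2$ fluxes, then
\[
\sum_{i=1}^2\|\hat u_i^{[k]}-u_i^{[k]}\|_{H^1(\Omega_i)}\lesssim A\max_{j\le k}\Big(\frac{\Phi_1^{[j]}}{\beta_D}+L\frac{\Phi_2^{[j]}}{\beta_N}\Big).
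\]
\end{itemize}
\end{theorem}

\begin{proof}
\step{1} We identify the iteration operator. Define $N:L^2(\Gamma)\to H^1(\Omega_2)$ by $a_2(Ng,v)=s(g,v)$ for all $v$, and put $Kg=(Ng)|_\Gamma$. For the inner products $s$ and $a_2$, the operator $N$ is the adjoint of the trace map, which is compact and has norm $\sqrt\kappa$. Hence $K$ is compact, self-adjoint and nonnegative, with largest eigenvalue $\kappa$. Moreover,
\begin{equation}\label{RN}
\|Ng\|_{a_2}\le\sqrt\kappa\,|g|_s,\qquad \|(Rg,-Ng)\|_b\le\sqrt{1+\kappa}\,|g|_s .
\end{equation}
Changing $\hat g^{[k]}$ by $g$ changes $\hat u^{[k]}$ by $(Rg,-Ng)$ and $\hat g^{[k+1]}$ by $\mathcal Tg$, where $\mathcal T=I-\rho(I+K)$ has norm at most $\theta$. As $I+K$ is invertible, there is a unique stationary state $(\hat g,\hat u)$, and
\begin{equation}\label{geom}
\|\hat u^{[k]}-\hat u\|_b\le\sqrt{1+\kappa}\;\theta^k|\hat g^{[0]}-\hat g|_s .
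\end{equation}
If $K\psi=\kappa\psi$ and $|\psi|_s=1$, then $\|Ng\|_{a_2}^2=s(Kg,g)\ge\kappa\,s(g,\psi)^2$. Therefore
\[
\|\hat u_2^{[k]}-\hat u_2\|_{a_2}\ge\sqrt\kappa\,|1-\rho(1+\kappa)|^k\,|s(\hat g^{[0]}-\hat g,\psi)| .
\]
Any limit of the iteration is stationary, so (a) follows.

\step{2} We derive the error recursion. Let $u^{[k]}$ satisfy \eqref{exact}, and put $e=\hat u^{[k]}-u^{[k]}$, $E=\hat g^{[k]}-g^{[k]}$ and $\Lambda=\Lambda_{u^{[k]}}$. From \eqref{penD} and \eqref{penN},
\begin{equation}\label{erroreq}
\begin{aligned}
b_1(e_1,w)+\beta_D(e_1-E,w)_{\partial\Omega_1}&=-\Lambda(w,0),\\
a_2(e_2,v)+\beta_D(E-e_1,v)_\Gamma&=-\Lambda(0,v).
\end{aligned}
\end{equation}
Define $p$ and $\xi$ by $a_1(p,w)=-\Lambda(w,0)$ and $a_2(\xi,v)=-\Lambda(Rv,v)$. Since $\beta_D(p,v)_\Gamma=a_1(p,Rv)=-\Lambda(Rv,0)$, we obtain
\begin{equation}\label{recursion}
e_1^{[k]}=RE^{[k]}+p^{[k]},\qquad e_2^{[k]}=-NE^{[k]}+\xi^{[k]},\qquad E^{[k+1]}=\mathcal TE^{[k]}+\rho\,\xi^{[k]}|_\Gamma .
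\end{equation}
In particular, if $E^{[0]}=0$, then
\begin{equation}\label{accum}
|E^{[k]}|_s\le\frac{\rho}{1-\theta}\max_{j\le k}|\xi^{[j]}|_s .
\end{equation}
Note that $\rho/(1-\theta)\ge1$.

\step{3} We prove (b) and (c). For $V=(w,v)$ let
\[
\|V\|_\beta^2=b_1(w,w)+\beta_D\|w-v\|_{\partial\Omega_1}^2+\|v\|_{a_2}^2\ \ge\ c_1\big(\|\nabla V\|_\Omega^2+h^{-1}\|[V]\|_S^2\big).
\]
Take $Y$ from Lemma~\ref{lem:layer} with $t=h$. As $\Lambda$ vanishes on $H_0^1(\Omega)$,
\begin{equation}\label{residual}
|\Lambda(V)|=\big|(c\nabla u^{[k]},\nabla Y)_{S_h}+(u^{[k]}-f,Y)_\Omega+(q,Y_2)_\Gamma\big|\lesssim\eta(u^{[k]})\|V\|_\beta .
\end{equation}
Apply \eqref{erroreq} to the stationary states $\hat u$ and $u$, for which $E=e_2|_\Gamma$. Testing with $(e_1,e_2)$ and adding gives $\|e\|_\beta^2=-\Lambda_u(e)$, so $\|\hat u-u\|_\beta\lesssim\eta(u)$. The choice $w=e_1$ in \eqref{smin} shows that $|\hat g-u|_s\le\|\hat u-u\|_\beta$. With \eqref{geom} this proves (b).

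For general iterates, $\|(w,0)\|_\beta=\|w\|_{a_1}$ and $\|(Rv,v)\|_\beta\le\sqrt{1+\kappa}\,\|v\|_{a_2}$. So \eqref{residual} gives
\[
\|p^{[j]}\|_{a_1}\lesssim\eta(u^{[j]}),\qquad \|\xi^{[j]}\|_{a_2}\lesssim\sqrt{1+\kappa}\,\eta(u^{[j]}),\qquad |\xi^{[j]}|_s\lesssim(1+\kappa)\eta(u^{[j]}).
\]
Now (c) follows from \eqref{RN}, \eqref{recursion} and \eqref{accum}.

\step{4} We sharpen the bounds on $p$ and $\xi$ for $L^2$ fluxes, omitting the index $j$. Testing $\Lambda$ with $C_c^\infty(\Omega)$ gives $\lambda_1+\lambda_2+q=0$ on $\Gamma$, and hence
\[
\Lambda(w,v)=(\lambda_1,w-v)_{\partial\Omega_1}+(\lambda_2,v)_{D_2}.
\]
Let $\phi$ be the minimizer in $\Phi_1$. Then $b_1(\phi,\phi)\le c_1\Phi_1^2$ and $\beta_D\|\phi-\lambda_1\|_{\partial\Omega_1}^2\le c_1\Phi_1^2$. The definitions of $p$ and $R$ give
\begin{align*}
a_1(p+\beta_D^{-1}\phi,w)&=\beta_D^{-1}b_1(\phi,w)+(\phi-\lambda_1,w)_{\partial\Omega_1}\le2\sqrt{c_1}\,\beta_D^{-1}\Phi_1\|w\|_{a_1},\\
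(\lambda_1,v-Rv)_{\partial\Omega_1}&=\beta_D^{-1}b_1(\phi,Rv)+(\lambda_1-\phi,v-Rv)_{\partial\Omega_1}\le2\sqrt{c_1}\,\beta_D^{-1}\Phi_1|v|_s .
\end{align*}
Split $\xi=\xi'+\xi''$, where $a_2(\xi',v)=(\lambda_1,v-Rv)_{\partial\Omega_1}$ and $a_2(\xi'',v)=-(\lambda_2,v)_{D_2}$. We claim that
\begin{equation}\label{onestep}
\|p\|_{H^1}\lesssim\frac{\Phi_1}{\beta_D},\qquad \|\xi'\|_{a_2}\le2\sqrt{c_1\kappa}\,\frac{\Phi_1}{\beta_D},\qquad \|\xi''\|_{H^1}\lesssim\frac{\Phi_2}{\beta_N}.
\end{equation}
The first two bounds follow from the two displayed inequalities and \eqref{coercive}. If $\beta_N>c_2$, the third is proved like the first, with $(c_2,\beta_N,D_2)$ in place of $(c_1,\beta_D,\partial\Omega_1)$. If $\beta_N\le c_2$, then $\|\lambda_2\|_{D_2}\lesssim\Phi_2$, and \eqref{coercive} gives $\beta_N\|\xi''\|_{H^1}^2\lesssim\|\xi''\|_{a_2}^2\lesssim\Phi_2\|\xi''\|_{H^1}$.

\step{5} Let $B$ be the maximum in (d). By \eqref{onestep}, \eqref{coercive}, \eqref{kappa} and \eqref{face2}, for $j\le k$,
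\[
\|\xi^{[j]}\|_{H^1}\lesssim\sqrt{1+\kappa}\,B,\qquad |\xi^{[j]}|_s\lesssim(1+\kappa)\sqrt{c_1}\,B .
\]
Since $\|Ng\|_{H^1}\lesssim\sqrt{\kappa/c_1}\,|g|_s$, \eqref{recursion} and \eqref{accum} give $\|e_2^{[j]}\|_{H^1}\lesssim AB$ for $j\le k$. The relation $E^{[j+1]}=(1-\rho)E^{[j]}+\rho e_2^{[j]}$ then gives $\|E^{[k]}\|_\Gamma\lesssim AB$. Finally, Friedrichs' inequality and \eqref{smin} give
\[
\|RE^{[k]}\|_{H^1}\lesssim c_1^{-1/2}|E^{[k]}|_s+\|E^{[k]}\|_\Gamma\lesssim AB .
\]
Together with the bound on $p^{[k]}$, this proves (d).
\end{proof}

\begin{remark}
For one step from common interface data we have $e=(p,\xi)$. So, with no condition on $\rho$,
\[
\|e_1\|_{H^1}\lesssim\Phi_1/\beta_D,\qquad \|e_2\|_{H^1}\lesssim\sqrt\kappa\,\Phi_1/\beta_D+\Phi_2/\beta_N .
\]
The constants in \eqref{old} are $H^1$ norms of extensions of the normal derivatives, so $\Phi_i\le c_iC(\Omega_i,u_i^{[k]})$. Also $\sqrt\kappa/\beta_D\to0$ as $\beta_D\to\infty$, by \eqref{face2}. This recovers \eqref{old} with $c_i$ in place of $c_i^{3/2}$, up to a geometric constant.
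\end{remark}

\begin{remark}\label{rem:rates}
Part (b) involves only $u$, not the iterates. If $u\in H^{1+\alpha}$ on each cell with $0<\alpha<\frac12$, then $\|c\nabla u\|_{S_h}\le C_\alpha h^\alpha\|c\nabla u\|_{H^\alpha}$ by the fractional Hardy inequality \cite[\S1.4.4]{Gr}, the last norm being cellwise. So $\eta(u)=O(h^\alpha)$. Applying (d) to $u^{[j]}=u$ and letting $k\to\infty$ bounds $\hat u-u$ in $H^1$ as well. On polyhedral cells the flux of an $H^2$ function may jump between faces. Lemma~\ref{lem:hardy}(a),(b), applied face by face with $Z$ the union of the $(d-2)$-dimensional faces, still gives
\[
\Phi_1\lesssim c_1\log(e+1/h_D)\|u_1\|_{H^2},\qquad \Phi_2\lesssim c_2\log(e+1/h_N)\|u_2\|_{H^2}.
\]
\end{remark}

\subsection{Stability Threshold}

It remains to find the size of $\kappa$. Put $L_*=\log(e+h_N/h_D)$.

\begin{theorem}\label{thm:kappa}
For every partition,
\begin{equation}\label{kgeneral}
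\kappa\lesssim\frac{c_1}{c_2}L^2+\frac{c_1}{\beta_N}L,
\end{equation}
and the reverse inequality holds if there is an interior edge. For an anchored partition,
\begin{equation}\label{kanchored}
\kappa\lesssim\frac{c_1}{c_2}L_*^2+\frac{c_1}{\beta_N}L,
\end{equation}
and the reverse inequality holds for every partition with an edge.
\end{theorem}

\begin{proof}
\step{1} By (G3), $\|v\|_{\Omega_2}^2\lesssim\|\nabla v\|_{\Omega_2}^2+\|v\|_{D_2}^2$. Thus \eqref{face2} implies \eqref{kgeneral}, and also \eqref{kanchored} when $h_N=1$.

Now let the partition be anchored and $h_N<1$, and put $t'=\max\{h_D,h_N\}$. Choose extensions $V_Q$ with $\|V_Q\|_{H^1(\R^d)}\lesssim\|v\|_{H^1(Q)}$. Since $\beta_N>c_2$ and $1/t'\le\beta_N/c_2$, Lemma~\ref{lem:hardy}(c) and \eqref{coercive} give
\[
\|\nabla V_Q\|_{\R^d}^2+W_{t'}(V_Q)\lesssim c_2^{-1}\|v\|_{a_2}^2 .
\]
Lemma~\ref{lem:hardy}(b) and \eqref{face} now yield $|v|_s^2\lesssim(c_1/c_2)L_*^2\|v\|_{a_2}^2$.

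\step{2} We bound $|v|_s$ from below near an edge. Write $r=|x'|$. Let $P\subset\Omega_1$ be a wedge of opening $\omega$, and let $v_\pm(r,x'')$ be the values of $v$ on its two sides, zero on a side in $D_1$. For $w\in H^1(P)$ and almost every arc $\gamma$ of constant $(r,x'')$, the Cauchy-Schwarz inequality gives
\[
|v_+-v_-|^2\le(\omega r+2h_D)\Big(\int_\gamma|\nabla w|^2+\frac{|w_+-v_+|^2+|w_--v_-|^2}{h_D}\Big).
\]
Integrating, and summing over the wedges of $\Omega_1$, we get from \eqref{smin}
\begin{equation}\label{arc}
|v|_s^2\ge c_1\sum_P\int_{|x''|<r_0}\int_0^{r_0}\frac{|v_+-v_-|^2}{\omega_Pr+2h_D}\,dr\,dx'' .
\end{equation}
For $d=2$ the variable $x''$ is absent.

\step{3} At least three wedges meet at the edge, and at most one is exterior. By (G1) there are adjacent wedges $P\subset\Omega_1$ and $Q\subset\Omega_2$, and the other side of $P$ does not border $Q$. We use test functions that vanish on all cells except $Q$. For $P$ we then have $v_+=v$ and $v_-=0$.

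For $v=1_Q$ we have $\|v\|_{a_2}^2\lesssim\beta_N$ and, by \eqref{arc}, $|v|_s^2\gtrsim c_1L$. Hence $\kappa\gtrsim c_1L/\beta_N$. A fixed bump function centered on the common side of $P$ and $Q$, and vanishing on $\partial\Omega$, gives $\kappa\gtrsim c_1/c_2$ in the same way.

Finally, put $r_1=r_0$ for an interior edge and $r_1=r_0h_N$ otherwise, and let $T=\log(r_1/h_D)$. If $T<1$, then $L$, respectively $L_*$, is bounded, and the bump function suffices. If $T\ge1$, take
\[
v=\chi(x'')\log_+\frac{r_1}{\max\{r,h_D\}}\quad\text{in }Q,
\]
with a fixed nonzero cut-off $\chi$. Then $b_2(v,v)\lesssim c_2T$. The term $\beta_N\|v\|_{D_2}^2$ vanishes for an interior edge. Otherwise it is $\lesssim\beta_N\int_0^{r_1}\log^2(r_1/r)\,dr\lesssim c_2$. On the other hand, \eqref{arc} gives
\[
|v|_s^2\gtrsim c_1\int_{h_D}^{r_1}\log^2(r_1/r)\,\frac{dr}r=\frac{c_1T^3}3 .
\]
Thus $\kappa\gtrsim(c_1/c_2)T^2$. Here $T\gtrsim L\ge L_*$ for an interior edge, and $T\gtrsim L_*$ otherwise.
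\end{proof}

\begin{remark}\label{rem:floating}
Parts (a)--(c) of Theorem~\ref{thm:error} do not use (G3). Without (G3) one still has $\|v\|_{H^1}\le\|v\|_{a_2}$, and $\xi''$ vanishes on the cells where (G3) fails. So (d) holds with an extra factor $\sqrt{c_1}$, and the upper bound \eqref{kgeneral} holds with $\beta_N$ replaced by $1$.
\end{remark}

For polygons the leading constant can be computed. At $z\in\Sigma$ the cells form sectors, with openings $\omega_P$ for $P\subset\Omega_1$ and $\omega_Q$ for $Q\subset\Omega_2$. Assign a number $\alpha_Q$ to each sector of $\Omega_2$, and $0$ to the exterior sector if there is one. Let $[\alpha]_P$ be the difference of the numbers on the two neighbors of $P$, and put
\[
\mu_z=\max_{\alpha\ne0}\frac{\sum_P[\alpha]_P^2/\omega_P}{\sum_Q\omega_Q\alpha_Q^2},\qquad \mu=\max_{z\in\Sigma}\mu_z .
\]

\begin{theorem}\label{thm:plane}
Let $d=2$, let the cells be polygons, and let $\Sigma\ne\emptyset$. For fixed $c_1$, $c_2$ and $\beta_N$,
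\[
\kappa=\frac{4\mu}{\pi^2}\,\frac{c_1}{c_2}\log^2\beta_D+O(\log^{3/2}\beta_D)\qquad\text{as }\beta_D\to\infty .
\]
\end{theorem}

\begin{proof}
In this proof constants may depend on $c_1,c_2,\beta_N$. Choose $r_0\le1$ so that the discs $B(z,2r_0)$, $z\in\Sigma$, are disjoint and meet the cells only in sectors with vertex $z$. In each disc put $r=|x-z|$ and $\tau=\log(r_0/r)$. Let $T=\log(r_0/h_D)=\log\beta_D+O(1)$.

\step{1} For the lower bound choose $z$ and $\alpha$ attaining $\mu$, with $\sum_Q\omega_Q\alpha_Q^2=1$. Let $v=\alpha_Q\sin\big(\pi\min\{\tau,T\}/(2T)\big)$ in $Q\cap B(z,r_0)$ and $v=0$ elsewhere. Since $|v|\lesssim\tau/T$,
\[
\|v\|_{a_2}^2=\frac{c_2\pi^2}{8T}+O(T^{-2}).
\]
By \eqref{arc}, $|v|_s^2\ge c_1\mu T/2-C$. Hence $\kappa\ge4\mu c_1T^2/(\pi^2c_2)-CT$.

\step{2} For the upper bound let $\|v\|_{a_2}=1$, and extend each $v|_Q$ to $V_Q$ with $\|V_Q\|_{H^1(\R^2)}\lesssim1$. For $z\in\Sigma\cap\partial Q$ let $m(r)$ be the mean of $v$ over the arc $Q\cap\partial B(z,r)$. Put $\alpha_{z,Q}=m(\max\{r,h_D\})-m(r_0)$ for $r<r_0$, and $\alpha_{z,Q}=0$ for $r\ge r_0$. By Jensen's inequality,
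\begin{equation}\label{radial}
\sum_{z,Q}\omega_Q\int_0^T|\partial_\tau\alpha_{z,Q}|^2d\tau\le\|\nabla v\|_{\Omega_2}^2\le\frac1{c_2}.
\end{equation}
In particular $|\alpha_{z,Q}|^2\lesssim\min\{\tau,T\}$ in the disc, and $\|\alpha_{z,Q}\|_{H^1(\R^2)}\lesssim1$.

Let $v^\flat=\sum_z\alpha_{z,Q}$ in $Q$. In $B(z,r_0)$, the extension $V_Q-\sum_z\alpha_{z,Q}$ of $v-v^\flat$ equals
\[
\big(V_Q-m(\max\{r,h_D\})\big)+m(r_0).
\]
The first term contributes $O(1)$ to \eqref{face}, by Poincar\'e's inequality on the circles $r>h_D$ and on the disc $r<h_D$. The second contributes $O(T)$, because $|m(r_0)|\lesssim1$. Outside these discs the weight is bounded. Thus $|v-v^\flat|_s^2\lesssim T$.

\step{3} In each sector $P\subset\Omega_1$ at $z$, interpolate linearly in the angle between the values of $v^\flat$ on the two sides, and multiply by $\min\{1,r/h_D\}$. Insert this function in \eqref{smin}. The region $r<h_D$, including the penalty term, costs $O(T)$. The radial derivative and the $L^2$ term elsewhere cost $O(1)$. Therefore
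\[
|v^\flat|_s^2\le c_1\sum_{z,P}\int_0^T\frac{[\alpha_z]_P^2}{\omega_P}\,d\tau+CT
\le c_1\mu\sum_{z,Q}\omega_Q\int_0^T\alpha_{z,Q}^2\,d\tau+CT
\le\frac{4\mu c_1}{\pi^2c_2}T^2+CT .
\]
The last step uses \eqref{radial} and the inequality $\int_0^T\alpha^2\le(2T/\pi)^2\int_0^T|\alpha'|^2$ for $\alpha(0)=0$. The triangle inequality gives $\sqrt\kappa\le\frac2\pi\sqrt{\mu c_1/c_2}\,T+C\sqrt T$.
\end{proof}

\subsection{Choice of Parameters}

Suppose the partition has an edge. By Theorems~\ref{thm:error}(a) and~\ref{thm:kappa}, for any fixed $c_1,c_2,\beta_N,\rho$ the iteration diverges from generic initial data once $\beta_D$ is large enough. With an interior edge, no choice of $\beta_N$ prevents this. For anchored partitions there is a simple rule that does not involve the contrast.

\begin{corollary}\label{cor:rule}
Let the partition be anchored and $\beta_N\ge\beta_D$. There is $\rho_0>0$, depending only on the partition, such that for $\rho\le\rho_0$ we have $A\lesssim1$ and
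\[
\|\hat u^{[k]}-u\|_b\lesssim\eta(u)+(1-\rho)^k\,b_1(G-u,G-u)^{1/2}
\]
whenever $\hat g^{[0]}$ is the trace of $G\in H_0^1(\Omega)$.
\end{corollary}

\begin{proof}
Here $h_N/h_D\le c_2/c_1$ and $c_1L/\beta_N\le h_DL\lesssim1$. So \eqref{kanchored} bounds $\kappa$ by a geometric constant $\kappa_0$. For $\rho\le2/(2+\kappa_0)$ we have $\theta=1-\rho$. Now use Theorem~\ref{thm:error}(b) and take $w=G-u$ in \eqref{smin}.
\end{proof}

\section{Examples}\label{sec:examples}

We evaluate the estimates analytically for the three kinds of interface tested in \cite{SXY}.

\subsection{Smooth Inclusion}

Let $\Sigma=\emptyset$, let the cells be of class $C^{1,1}$, and suppose that
\[
M=\|f\|_\Omega+\|q\|_{H^{1/2}(\Gamma)}+c_1\|g^{[0]}\|_{H^{3/2}(\Gamma)}<\infty .
\]

\begin{corollary}\label{cor:smooth}
There is a geometric constant $C_*$ such that, if $\min\{c_2,\beta_N\}\ge C_*c_1$ and $\hat g^{[0]}=g^{[0]}$, then for every $\rho\in(0,1]$,
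\[
\sup_{k\ge0}\ \sum_{i=1}^2\|\hat u_i^{[k]}-u_i^{[k]}\|_{H^1(\Omega_i)}\lesssim\Big(\frac1{\beta_D}+\frac1{\beta_N}\Big)M .
\]
\end{corollary}

\begin{proof}
Put $x_k=c_1\|g^{[k]}\|_{H^{3/2}(\Gamma)}$ and divide the equation in $\Omega_i$ by $c_i$. The closed sets $\Gamma$ and $\partial\Omega$ are disjoint. So the energy estimate, (G3) and $H^2$ regularity for the Laplacian \cite[Chapter 2]{Gr} give
\[
c_1\|u_1^{[k]}\|_{H^2}+c_2\|u_2^{[k]}\|_{H^2}\lesssim M+x_k .
\]
Hence $x_{k+1}\le(1-\rho)x_k+C\rho(c_1/c_2)(M+x_k)$. For large $C_*$, induction gives $x_k\le M$, and so $\Phi_i^{[k]}\lesssim M$. For large $C_*$ also $\kappa\le\frac12$ by \eqref{kgeneral}, whence $\rho/(1-\theta)\le2$. Apply Theorem~\ref{thm:error}(d) with $L=1$.
\end{proof}

For the same data, \eqref{old} gives the order $\sqrt{c_2}\,M/\beta_N$ for a single step. The corollary shows that $\beta_N$ need not grow with $c_2$ to control the absolute error. It makes no such claim for the relative error in $\Omega_2$, where the solution is itself $O(M/c_2)$.

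\subsection{Zigzag Interface}

Let a broken line cut a polygon into two Lipschitz polygons. Then $\Sigma$ consists of its two endpoints, and the partition is anchored. So Corollary~\ref{cor:rule} applies in spite of the reentrant corners. It covers the scaling $\beta_N/c_2=\beta_D/c_1$ used in the experiments of \cite{SXY}. At an endpoint with angles $\omega_1,\omega_2$ we have $\mu_z=1/(\omega_1\omega_2)$. If all four angles are right angles and $\beta_N$ is held fixed, then
\[
\kappa\sim\frac{16}{\pi^4}\,\frac{c_1}{c_2}\log^2\beta_D ,
\]
whatever the shape of the zigzag between its endpoints.

\subsection{Checkerboard Lattice}

For a square divided into four equal squares, the boundary junctions have $\mu_z=4/\pi^2$. The center has $\mu_z=16/\pi^2$, attained at $\alpha=(1,-1)$. Hence
\[
\kappa\sim\frac{64}{\pi^4}\,\frac{c_1}{c_2}\log^2\beta_D .
\]
This holds uniformly in $\beta_N\ge c_1$, because $\kappa$ is nonincreasing in $\beta_N$ and the test function at the center vanishes on $\partial\Omega$. The critical relaxation parameter is therefore asymptotic to $\pi^4c_2/(32c_1\log^2\beta_D)$. Below it, Theorem~\ref{thm:error}(b) gives geometric convergence to within $C\eta(u)$ of the solution, even if the unpenalized iterates do not exist in $H^1$.

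\section{Conclusion}\label{sec:conclusion}

The one-step estimates of \cite{SXY} extend to the whole Dirichlet-Neumann learning iteration, with both penalties finite, with better dependence on the coefficients, and with regularity needed only for the rate. The extension holds under a stability condition that is also necessary. At boundary junctions this condition ties the two penalties together, and at cross-points it forces $\rho\lesssim(c_2/c_1)L^{-2}$. Our constants depend on the partition, so scalability in the number of cells is not addressed. The errors introduced by training finite networks also remain to be included.

\appendix

\section{Proof of Lemma~\ref{lem:hardy}}\label{app:hardy}

Write $\varrho=\dist(\cdot,Z)$. The counting property implies
\begin{equation}\label{tube}
|\{x\in B(y,r):\varrho(x)<\tau\}|\lesssim\tau^2r^{d-2}\quad(0<\tau\le r),\qquad\text{hence}\quad\int_{B(y,r)}\frac{dx}{\varrho}\lesssim r^{d-1}.
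\end{equation}

\smallskip\noindent\textit{Part (a).} If $F$ or $F'$ is empty, take $w=0$ or $w=V$, respectively. Otherwise let $d_F$ and $d_{F'}$ be the distances to these sets. Two sufficiently close points of a Lipschitz boundary are joined in it by a curve of length comparable to their distance. A curve in $\partial P$ from $F$ to $F'$ meets $F\cap F'\subset Z$. It follows that $\delta\lesssim d_F+d_{F'}$.

Put $\zeta=d_{F'}/(d_F+d_{F'}+t)$ and $w=\zeta V$. Then $|\nabla\zeta|\lesssim(\delta+t)^{-1}$, which bounds $\|w\|_{H^1(P)}$. Moreover $\zeta=0$ on $F'$ and $t^{-1}(1-\zeta)^2\lesssim(\delta+t)^{-1}$ on $F$. The $W^{1,1}(P)$ trace inequality, applied to $V^2/(\delta+t)$, bounds the boundary term.

\smallskip\noindent\textit{Part (b).} The first inequality follows from \eqref{tube} by dyadic summation. For the second we may assume $Z\neq\emptyset$. It suffices to show that, for $t\le\tau\le t'$,
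\begin{equation}\label{scale}
\tau^{-2}\int_{\{\varrho<\tau\}}|V|^2dx\lesssim\log(e+t'/\tau)\|\nabla V\|_{\R^d}^2+W_{t'}(V).
\end{equation}
Indeed, $W_t(V)$ is bounded by a constant times $W_{t'}(V)$ plus the sum of the left sides over $\tau=2^jt\le t'$.

Take a maximal $\tau$-separated subset of $Z$, and let the measure $\nu$ give mass $\tau^{d-2}$ to each of its points. Then $\nu(B(x,r))\lesssim r^{d-2}$ for $r\ge\tau$. The balls of radius $2\tau$ about these points cover $\{\varrho<\tau\}$ with bounded overlap. Let $V_{y,r}$ be the mean of $V$ over $B(y,r)$. By Poincar\'e's inequality, the left side of \eqref{scale} is
\[
\lesssim\|\nabla V\|_{\R^d}^2+\int|V_{y,2t'}|^2d\nu(y)+\int|V_{y,2\tau}-V_{y,2t'}|^2d\nu(y).
\]
The middle term is $\lesssim t'^{-2}\int_{\{\varrho<2t'\}}|V|^2\lesssim W_{t'}(V)$.

For the last term put $k(x,y)=(|x-y|+\tau)^{1-d}$. The $L^1$ Poincar\'e inequality on dyadic balls gives
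\[
|V_{y,2\tau}-V_{y,2t'}|\lesssim\int_{B(y,2t')}k(x,y)|\nabla V(x)|\,dx .
\]
Dyadic summation, using \eqref{tube} and the growth of $\nu$, gives
\[
\int_{B(y,2t')}\frac{k(x,y)}{\varrho(x)+\tau}\,dx\lesssim\log(e+t'/\tau),\qquad \int k(x,y)\,d\nu(y)\lesssim\frac1{\varrho(x)+\tau}.
\]
By the Cauchy-Schwarz inequality and Fubini's theorem, the last term is therefore
\[
\lesssim\log(e+t'/\tau)\iint k(x,y)(\varrho(x)+\tau)|\nabla V(x)|^2\,d\nu(y)\,dx\lesssim\log(e+t'/\tau)\|\nabla V\|_{\R^d}^2 .
\]

\smallskip\noindent\textit{Part (c).} The set $\{\varrho\ge1\}$ contributes at most $\|V\|_{\R^d}^2$. For $\varrho(x)<1$ let $y\in Z$ be nearest to $x$. Put $\tau=\varrho(x)+t$, $J=D_Q\cap B(y,\tau)$ and $\overline V=V_{x,3\tau}$, and let $\mathcal M$ be the Hardy-Littlewood maximal function of $|\nabla V|$. For almost every $x$, telescoping gives $|V(x)-\overline V|\lesssim\tau\mathcal M(x)$. The $W^{1,1}(Q)$ trace inequality, applied with a cut-off supported in $B(y,2\tau)$, and Poincar\'e's inequality give
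\[
\int_J|V-\overline V|\,d\sigma\lesssim\int_{B(x,3\tau)}|\nabla V|\lesssim\tau^d\mathcal M(x).
\]
The set $J$ has measure $\gtrsim\tau^{d-1}$, and $|x-z|+t\le3\tau$ for $z\in J$. Hence
\[
\frac{|V(x)|^2}{\tau^2}\lesssim\mathcal M(x)^2+\int_{D_Q}\frac{|V(z)|^2}{(|x-z|+t)^{d+1}}\,d\sigma(z).
\]
Integrate in $x$, using the maximal theorem and $\int_{\R^d}(|x|+t)^{-d-1}dx\lesssim1/t$. \qed

\section{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

Let $\mathcal D=\|\nabla V\|_\Omega+t^{-1/2}\|[V]\|_S$, and extend $V$ by zero. Its distributional gradient $DV$ is the cellwise gradient plus a measure on $S$ whose density has modulus $|[V]|$. Let $\psi$ be continuous and supported in the unit ball, and put $\psi_\tau=\tau^{-d}\psi(\cdot/\tau)$. Since $S\cap B(x,\tau)$ has surface measure $\lesssim\tau^{d-1}$, the Cauchy-Schwarz inequality gives
\[
\|\psi_\tau*DV\|_{\R^d}\le C_\psi\big(\|\nabla V\|_\Omega+\tau^{-1/2}\|[V]\|_S\big).
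\]
Let $\widetilde V=\varphi_t*V$ for a standard mollifier $\varphi$. Then $\|\nabla\widetilde V\|_{\R^d}\lesssim\mathcal D$. Integrating the identity $\partial_\tau(\varphi_\tau*V)=-\sum_i(x_i\varphi)_\tau*(DV)_i$ over $(0,t)$ gives $\|V-\widetilde V\|_{\R^d}\lesssim t\mathcal D$. Consequently $\|V(\cdot+a)-V\|_{\R^d}\lesssim t\mathcal D$ for $|a|\le2t$.

If $\dist(x,\partial\Omega)<t$, then $x+a\notin\Omega$ for a fixed proportion of these $a$. Averaging over $a$ shows that the $L^2$ norm of $V$ on this strip is $\lesssim t\mathcal D$. Now put
\[
\chi=(1-\dist(\cdot,S)/t)_+,\qquad \chi_0=(1-\dist(\cdot,\partial\Omega)/t)_+,\qquad Y=\chi_0V+(1-\chi_0)\chi(V-\widetilde V).
\]
Then $Y$ vanishes outside $S_t$, and $V-Y=(1-\chi_0)\big((1-\chi)V+\chi\widetilde V\big)\in H_0^1(\Omega)$. The bounds above give $\|\nabla Y\|_\Omega+t^{-1}\|Y\|_\Omega\lesssim\mathcal D$. Finally, $\|Y_2\|_\Gamma^2\lesssim\|Y\|_{\Omega_2}\|Y\|_{H^1(\Omega_2)}\lesssim t\mathcal D^2$. \qed

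\section{Proof of Lemma~\ref{lem:loss}}\label{app:loss}

Using \eqref{penD} and \eqref{penN} and completing squares,
\[
\mathcal L_2(v)=\frac12\|v-\hat u_2^{[k]}\|_{a_2}^2+\frac{\beta_N}2\Big\|v-\frac{\beta_D}{\beta_N}\hat u_1^{[k]}\Big\|_{D_1}^2+\text{const}.
\]
It therefore suffices to show that the pairs $(v|_{\Omega_2},v|_{D_1})$ with $v\in H^1(\Omega)$ are dense in $H^1(\Omega_2)\times L^2(D_1)$.

Functions that are Lipschitz on each cell of $\Omega_2$, and separately on $D_1$, are dense. Multiply them by
\[
\chi_\varepsilon=\min\Big\{1,\ \frac{\log_+(\dist(\cdot,\Sigma)/\varepsilon^2)}{\log(1/\varepsilon)}\Big\},
\]
with $\chi_\varepsilon=1$ if $\Sigma=\emptyset$. By \eqref{tube}, $\|\nabla\chi_\varepsilon\|_\Omega^2\lesssim1/\log(1/\varepsilon)$, so those that vanish near $\Sigma$ are still dense. The closures of the cells of $\Omega_2$ meet each other and $D_1$ only in $\Sigma$. Such a function is thus Lipschitz on the compact set $\overline\Omega_2\cup D_1$, and it extends to a Lipschitz function on $\Omega$. \qed

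\begin{thebibliography}{99}\small
\bibitem{Ba70} I. Babu\v ska, The finite element method for elliptic equations with discontinuous coefficients, Computing 5 (1970), 207--213.
\bibitem{Ba73} I. Babu\v ska, The finite element method with penalty, Math. Comp. 27 (1973), 221--228.
\bibitem{BS} S. C. Brenner and L.-Y. Sung, Lower bounds for nonoverlapping domain decomposition preconditioners in two dimensions, Math. Comp. 69 (2000), 1319--1339.
\bibitem{CG1} B. Chaudet-Dumas and M. J. Gander, Cross-points in the Dirichlet-Neumann method I: well-posedness and convergence issues, Numer. Algorithms 92 (2023).
\bibitem{CG2} B. Chaudet-Dumas and M. J. Gander, Cross-points in the Dirichlet-Neumann method II: a geometrically convergent variant, arXiv:2307.09204.
\bibitem{EY} W. E and B. Yu, The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems, Commun. Math. Stat. 6 (2018), 1--12.
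\bibitem{Gr} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{Ha} P. Haj\l asz, Pointwise Hardy inequalities, Proc. Amer. Math. Soc. 127 (1999), 417--423.
\bibitem{La} M. Landajuela, Robin-Neumann coupling of PINN and FEM solvers: a Steklov-Poincar\'e view, with application to fluid-structure interaction with contact, arXiv:2606.14181.
\bibitem{LXX} W. Li, X. Xiang and Y. Xu, Deep domain decomposition method: elliptic problems, arXiv:2004.04884.
\bibitem{LMWX} Q. Liang, C. Ma, Z. Wu and X. Xu, A Dirichlet-Neumann preconditioner for finite element discretizations of elliptic problems with highly discontinuous coefficients, arXiv:2612.22366.
\bibitem{MPP} C. G. Makridakis, A. Pim and T. Pryer, A deep Uzawa-Lagrange multiplier approach for boundary conditions in PINNs and deep Ritz methods, arXiv:2411.08702.
\bibitem{MZ} J. M\"uller and M. Zeinhofer, Error estimates for the deep Ritz method with boundary penalty, arXiv:2103.01007.
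\bibitem{NX} X. Na and X. Xu, Domain decomposition methods for elliptic problems with high contrast coefficients revisited, arXiv preprint, 2022.
\bibitem{QV} A. Quarteroni and A. Valli, \emph{Domain Decomposition Methods for Partial Differential Equations}, Oxford University Press, 1999.
\bibitem{SXY} Q. Sun, X. Xu and H. Yi, Dirichlet-Neumann learning algorithm for solving elliptic interface problems, arXiv:2301.07361; Commun. Comput. Phys. 38 (2025), 248--284. Statements and numbering are quoted from the arXiv version.
\bibitem{SXY2} Q. Sun, X. Xu and H. Yi, Domain decomposition learning methods for solving elliptic problems, arXiv:2207.10358.
\bibitem{TW} A. Toselli and O. Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.
\end{thebibliography}

\end{document}
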